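# Measuring hidden confounding with a dose-only trial when versions of treatment are latently ignorable

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a dose is dichotomized, the doses above the cutpoint are versions of one treatment. We ask what can be learned about an observational study from a trial, in the same population, that randomizes a minimum dose and records only the version each participant then takes. We assume that, given some possibly unmeasured covariates, the dose is continuously distributed, treatment has positive probability, and treatment is ignorable for the counterfactual version at every minimum up to the cutpoint. The trial then identifies the mean logarithm of the latent propensity score. When this mean is finite, it determines the Kullback–Leibler imbalance that remains after adjustment for any measured subset of those covariates. Apart from affine combinations of the score and its logarithm, no other continuous function of the score has an identified mean. If the same covariates also control confounding for a bounded outcome, we obtain bounds on the effect of treating everyone that require no sensitivity parameter and are sharp given specified summaries of the trial. When the latent dose hazards lie in a Hölder ball of order $\beta$, the minimax rate for the mean logarithm, over all sequential choices of the minimum doses, is $n^{-(2\beta+1)/(4\beta+3)}$.

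## 1. Introduction

A binary treatment is often formed by cutting a dose at a threshold. The treatment "exercise for more than 30 minutes a day" is an example, and each duration above 30 minutes is one of its versions. VanderWeele and Hernán (2011) give two interpretations of the usual covariate-adjusted analysis of such a treatment. Under their Theorem 8, it describes a regime that draws versions at random from those observed among treated individuals with the same covariates. This is closely related to the representative regime of Taubman et al. (2008); see also van der Laan et al. (2023) and Lee et al. (2024). Under their Theorem 3, it describes what would happen if treatment were assigned and individuals arrived at their own versions. The second interpretation requires adjustment for the common causes of treatment and version.

The distributions of versions under these two interpretations can be compared without observing any outcome. One need only require some people to exceed a minimum and see how long they exercise. Such a trial might take weeks, whereas a trial of coronary heart disease would take many years. A discrepancy would show that some cause of the dose had been overlooked. One would not expect agreement to show that nothing had been overlooked, or the size of the discrepancy to measure how much.

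The purpose of this article is to show that both of these stronger conclusions hold when the minimum is varied at random, provided that, given the measured and unmeasured covariates, the dose is continuous and treatment is ignorable for the counterfactual version. The trial will contain an excess of people who do barely more than they are required to do. This excess, integrated over the minimum, equals a Kullback–Leibler divergence between the unmeasured covariates in the population and among the treated.

Sensitivity analyses ordinarily take the strength of confounding as an input (Rosenbaum, 2002; Tan, 2006; Jin et al., 2022; Dorn and Guo, 2023). De Bartolomeis et al. (2024) obtain a lower bound on that strength from a trial that records outcomes. Trials without outcomes are used in the surrogate index method of Athey et al. (2019), which here would require the relation between version and outcome to be unconfounded. Extensions that allow confounding rely on other experiments with outcomes (Bibaut et al., 2024) or on proxies and completeness conditions (Hung and Chen, 2026). Our assumptions concern instead the way a dose responds to a minimum. They yield the value of the strength, and hence an upper bound on the bias, with no experimental outcomes and no proxies.

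Section 2 gives the notation and assumptions. In section 3 we identify the strength of confounding and determine which other measures of it can be identified. Section 4 derives bounds on the causal effect, and section 5 gives optimal rates of estimation. Section 6 contains an illustration and section 7 a discussion. Proofs are in the supplementary materials that follow the references.

## 2. Counterfactual Versions of a Dichotomized Treatment

Let $K>0$ be the dose, and for $s\geq 0$ let $A_s=1(K>s)$. We fix a cutpoint $t>0$, write $A=A_t$, and suppose that $p=pr(A=1)$ lies strictly between 0 and 1. Let $K_s>s$ be the dose an individual would take if required to exceed $s$. We call $s$ the *floor*. The variable $K_s$ is the counterfactual version $K^1(1)$ of VanderWeele and Hernán (2011) for the treatment $A_s$.

Let $Y\in[0,1]$ be the observed outcome and $Y^*\in[0,1]$ the outcome under floor $t$. We assume consistency: $K_s=K$ when $A_s=1$, and $Y^*=Y$ when $A=1$. Our target is $\theta=\mathrm E(Y^*)$, so that $\theta-\mathrm E(Y)$ is the effect of treating everyone.

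Let $U$ denote pretreatment covariates, measured or not, with values in any standard Borel space. Let $L$ be the measured part of $U$, which may be empty. Define
$$S_U(s)=pr(K>s\mid U),\qquad \pi_U=S_U(t),\qquad \pi_L=pr(A=1\mid L).$$
We will consider three assumptions:
$$\pi_U>0\quad\text{and}\quad K_s\amalg A_s\mid U\ \text{ for all } s\in[0,t], \tag{1}$$
$$(K_t,Y^*)\amalg A\mid U, \tag{2}$$
$$S_U \text{ is continuous on } [0,t]. \tag{3}$$
The independence in (1) is assumption (10) of VanderWeele and Hernán, imposed for the treated arm at each floor. Assumption (2) is a joint form of their (9) and (10) for that arm. The difference is that we do not suppose the covariates to have been recorded. Together, (2) and (3) say that $U$ is rich enough to control confounding but leaves some continuous variation in the dose.

For an example, suppose that impulses to stop exercising arrive, given $U$, as a Poisson process with an arbitrary intensity $h_U(s)$. If an individual stops at the first impulse after the floor, then (1) and (3) hold.

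By a *model* we mean a joint distribution of all these variables. A *dose-only trial* samples individuals from the population of the observational study, assigns floors at random, and records the resulting doses. It reveals the distribution of each $K_s$, but not the joint distribution of any two. Under (1), consistency gives
$$pr(K_s>x)=\mathrm E\{S_U(x)/S_U(s)\},\qquad x\geq s. \tag{4}$$

We measure the imbalance left after adjustment for $L$ by
$$D_L=\mathrm E\big\{\mathrm{KL}\big(P_{U\mid L}\,\|\,P_{U\mid L,A=1}\big)\big\}=\mathrm E\{\log(\pi_L/\pi_U)\},$$
where KL denotes Kullback–Leibler divergence and the second equality is Bayes' rule. Thus $D_L\geq0$, with equality if and only if $U\amalg A\mid L$. Jin et al. (2022) use divergences of this kind as sensitivity parameters. Finally, let $H=\mathrm E(-\log\pi_U)$.

## 3. Identification of the Strength of Confounding

Take a partition $0=s_0<\dots<s_m=t$. For each floor $s_{j-1}$, the trial gives the probability of stopping no later than the next floor. Define
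$$B=\sup\ \sum_{j=1}^m pr(K_{s_{j-1}}\leq s_j), \tag{5}$$
where the supremum is over all partitions.

**Theorem 1.** If (1) and (3) hold, then $H=B$, and the sums in (5) converge to $B$ as the mesh tends to zero. If also $B<\infty$, then
$$D_L=B+\mathrm E(\log\pi_L).$$
If (3) is weakened to $pr(K=s\mid K\geq s,U)\leq\eta$ for all $s\leq t$ simultaneously, where $0<\eta<1$, then
$$B\leq H\leq \frac{-\log(1-\eta)}{\eta}\,B,$$
and the factor on the right cannot be reduced.

The trial need not record $L$. The single number $B$ can be combined with the observational propensity score for any choice of $L$ to find how much imbalance that choice leaves. The last part of the theorem covers discrete doses, such as whole minutes.

Suppose that $K$ has a continuous, uniformly bounded hazard $h_U$ given $U$. By (4), the density $g_s$ of $K_s$ then satisfies $g_s(s)=\mathrm E\{h_U(s)\}$. Let $g_s^L$ be the density of the version under the representative regime, which draws from the law of $K$ given $L$ and $K>s$. Theorem 1 becomes
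$$D_L=\int_0^t\{g_s(s)-g_s^L(s)\}\,ds.$$
This is the integrated excess described in the introduction. Its nonnegativity is the familiar selection effect of frailty (Vaupel et al., 1979; Vaupel and Missov, 2014). Classical identification results for frailty use proportional hazards with covariates or repeated spells (Elbers and Ridder, 1982; Honoré, 1993). Here each person is observed once and the hazards need not be proportional.

**Corollary.** Suppose that (1)–(3) hold and $H<\infty$. If $K_s\amalg A_s\mid L$ for all $s\leq t$, then $U\amalg A\mid L$ and $Y^*\amalg A\mid L$.

In this setting, therefore, measured covariates that remove treatment–version confounding at every floor also remove treatment–outcome confounding.

One might prefer another measure of confounding, such as the variance of $\pi_U$. The next result shows that the trial leaves no choice. Let $\mathcal F$ be the class of models with no measured covariates in which $U$ takes finitely many values, each $S_U$ has a smooth positive hazard, (2) holds, and (1) holds at every floor $s\geq0$.

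**Theorem 2.** Let $\varphi$ be continuous on $(0,1)$. The law of $(K,Y)$ and the laws of all the $K_s$, $s\geq0$, determine $\mathrm E\{\varphi(\pi_U)\}$ throughout $\mathcal F$ if and only if
$$\varphi(x)=c_0+c_1x+c_2\log x$$
for some constants $c_0,c_1,c_2$.

Since $\mathrm E(\pi_U)=p$ is known already, $H$ is the only new quantity of this form that the trial supplies. In particular, it does not identify the variance of $\pi_U$, the mean of $1/\pi_U$, or the mutual information between $U$ and $A$.

An ordinary two-arm trial at the single cutpoint $t$ identifies a different quantity, which concerns individuals whose natural dose is at the cutpoint. Let $K^0\leq t$ be the version under assignment to $A=0$, with $K^0=K$ when $A=0$. Write $O_U=\pi_U/(1-\pi_U)$ for the latent odds of treatment. The next result may be read within a stratum of $L$.

**Theorem 3.** Suppose that $0<\pi_U<1$, $K_t\amalg A\mid U$ and $K^0\amalg A\mid U$. Suppose that $K$ has a conditional density $f_U$ that is almost surely continuous at $t$, that $f(t)=\mathrm E\{f_U(t)\}>0$, and that for some $\epsilon>0$
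$$\mathrm E\Big\{\sup_{|x-t|<\epsilon}\frac{f_U(x)}{\pi_U(1-\pi_U)}\Big\}<\infty .$$
Then $K_t$ and $K^0$ have densities with one-sided limits $g^1$ and $g^0$ at $t$, and
$$\Big\{\frac{g^1}{f(t)}-1\Big\}\Big\{\frac{g^0}{f(t)}-1\Big\}=\mathrm E\Big(\frac{O_{U_1}}{O_{U_2}}\Big)\geq1, \tag{6}$$
where $U_1,U_2$ are independent draws from the law of $U$ given $K=t$. Equality holds if and only if $\pi_U$ is constant under that law. If also $f_U(t)>0$ almost surely, then $K_t\amalg A$ and $K^0\amalg A$ together imply $U\amalg A$.

The ratio $O_{U_1}/O_{U_2}$ is the one that Rosenbaum's (2002) sensitivity parameter bounds. The continuity condition is of the kind used in regression discontinuity designs (Lee, 2008). It is plausible when the cutpoint was chosen by the analyst and had no meaning for those in the observational study.

## 4. Bounds on the Effect of Treating Everyone

We consider two cases together. In the first, only $H$ is taken from the trial, and we put $X=X^*=L$. In the second, the trial also supplies the law of $(L,K_t)$, and we put $X=(L,K)$ and $X^*=(L,K_t)$.

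Let $\bar w(X)$ be the density of the law of $X^*$ with respect to the measure $pr(A=1,X\in\cdot)$. Define
$$\theta_X=\mathrm E(A\bar wY),\qquad \rho_X=H-\mathrm E(A\bar w\log\bar w).$$
In the first case $\bar w=1/\pi_L$, so $\theta_L=\mathrm E\{\mathrm E(Y\mid A=1,L)\}$ is the usual adjusted mean and $\rho_L=D_L$. In the second case $\theta_X$ is the surrogate index formula with the version as surrogate. We write $\mathrm{kl}(x,y)$ for the divergence between Bernoulli laws with means $x$ and $y$.

**Theorem 4.** Suppose that (1)–(3) hold and $H<\infty$.

(a) Among models satisfying (1)–(3) with the given law of $(L,K,Y)$, law of $X^*$ and value of $H$, the possible values of $\theta$ are exactly the numbers $\mathrm E(AwY)$, where $w=w(L,K,Y)$ ranges over functions satisfying
$$w\geq1,\qquad \mathrm E(w\mid X,A=1)=\bar w(X),\qquad \mathrm E(Aw\log w)\leq H. \tag{7}$$

(b) We have $\mathrm{kl}(\theta,\theta_X)\leq\rho_X$, and hence $|\theta-\theta_X|\leq(\rho_X/2)^{1/2}$.

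(c) Let $X=(L,K)$, and suppose that $\mathrm{var}(Y\mid X)>0$ almost surely on $\{A=1\}$. Then the law of $(L,K,Y)$ and the laws of all the $(L,K_s)$, $s\leq t$, determine $\theta$ if and only if $\rho_X=0$.

Describing an identified set by weights, as in (a), is a standard device in sensitivity analysis (Dorn and Guo, 2023; Jin et al., 2022). What is new is that the right side of the last constraint in (7) is identified. Since $\rho_X$ does not involve $Y$, one trial serves every outcome for which (2) holds. Part (b) also implies $\rho_X\geq0$, which is a testable consequence of the assumptions.

Part (b) survives one plausible failure of (1). People who are made to reach a floor may stop sooner afterwards than similar people who reach it voluntarily, so that $pr(K_s>x\mid U)\leq S_U(x)/S_U(s)$ for $s<t$. This can only increase the sums in (5), and so $B\geq H$. Provided (2), (3) and $\pi_U>0$ still hold, the inequalities in (b) remain valid with $B$ in place of $H$.

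## 5. Optimal Rates for a Dose-Only Trial

Estimating $H$ at a uniform rate requires some control of the latent hazards. Let $\|h\|_0=\sup|h|$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let
$$\|h\|_\beta=\sum_{i=0}^k\sup|h^{(i)}|+\sup_{x\neq y}\frac{|h^{(k)}(x)-h^{(k)}(y)|}{|x-y|^{\beta-k}}.$$
Fix $\beta\geq0$ and $M>1$. Let $\mathcal M$ be the class of models satisfying (1) and (2) in which $K$ has, given $U$, a hazard on $[0,t]$ with $\|h_U\|_\beta\leq M$ almost surely.

A *design* assigns floors in $[0,t]$ to $n$ independent participants. Each floor may depend on earlier observations and on external randomization. We treat the observational law as known, and put
$$r_n=n^{-(2\beta+1)/(4\beta+3)}.$$

**Theorem 5.** Let $0<\alpha<1/2$. There are positive constants $c,C,C'$, depending only on $\beta,M,t$ and $\alpha$, for which the following hold.

(a) There is a design with independent floors, and an estimator $\hat H$ using only floors and doses, such that $\mathrm E(\hat H-H)^2\leq Cr_n^2$ throughout $\mathcal M$. The interval
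$$\theta_L\pm\Big[\tfrac12\big\{\hat H+\mathrm E(\log\pi_L)+(C/\alpha)^{1/2}r_n\big\}_+\Big]^{1/2}$$
covers $\theta$ with probability at least $1-\alpha$. Its expected length is at most $(2D_L)^{1/2}+C'r_n^{1/2}$.

(b) Suppose that $L$ is empty. For every design and estimator, $\sup_{\mathcal M}\mathrm E(\hat H-H)^2\geq cr_n^2$. Moreover, there is a model in $\mathcal M$ with $D_L=0$ in which, for every design, every interval for $\theta$ with coverage at least $1-\alpha$ throughout $\mathcal M$ has expected length at least $cr_n^{1/2}$.

For hazards that are merely bounded, the rate for $H$ is $n^{-1/3}$, and the optimal interval length in the absence of confounding is of order $n^{-1/6}$. As $\beta$ grows, these approach $n^{-1/2}$ and $n^{-1/4}$. Neither depends on the dimension of $U$.

The rate $r_n$ is that for estimating a density of smoothness $2\beta+1$ at a point, although the hazards have smoothness only $\beta$. The gain arises because, given $U$, the density of $K_s$ at $x>s$ is the product of a function of $s$ and a function of $x$. Randomizing the floor convolves the two.

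## 6. Illustration

We give a hypothetical example at the level of the population. Let $t=30$ minutes and let $L$ be empty. Suppose there are two equally common types of individual, with constant stopping hazards $0.7/30$ and $1.3/30$ per minute. The analyst knows nothing of these types.

The observational study finds $p=(e^{-0.7}+e^{-1.3})/2=0.385$. Suppose that the risk of disease is $0.05$ among those who exceed 30 minutes and $0.25$ among the rest, so that $\mathrm E(Y)=0.173$. The assumption-free bounds on $\theta$ (Manski, 1990) are $0.019$ and $0.635$, which leave the sign of the effect open.

In the trial, the stopping rate just after the floor is $1/30$ per minute at every floor. Thus $H=1$, and Theorem 1 gives $D_L=1+\log p=0.0443$. Since $\mathrm{kl}(0.127,0.05)=0.0446$, Theorem 4(b) gives $\theta<0.127$. Under (1)–(3), requiring everyone to exceed 30 minutes would therefore lower the risk by at least $0.046$.

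## 7. Discussion

Multiple versions of treatment are usually regarded as an obstacle to causal inference. When the versions form a continuum they also carry information, because the variables that select individuals into treatment shape the versions taken under assignment. Under (1) and (3), a dose-only trial recovers one new moment of the latent propensity score, and under (2) that moment bounds the bias of the observational analysis.

These results have several limitations. First, assumption (1) is a substantive claim about behavior. It is the preservation of relative self-selection discussed by Lee et al. (2024), imposed within levels of $U$ rather than of the measured covariates. The trial must also be able to enforce its floors and must represent the observational population.

Second, assumption (3) cannot be confirmed from the data. The example in the proof of Theorem 1 shows that latent atoms can conceal arbitrarily strong selection. Third, the intervals of Theorem 5 shrink slowly, so the trial must be large. We have also not treated the estimation of $\pi_L$ and $\theta_L$.

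Finally, Theorem 4(a) is sharp for the stated summaries of the trial. The whole family of laws in (4) may narrow the interval further. Theorem 4(c) determines when that family reduces it to a point, but we have not characterized the narrower interval in general.

## Supplementary Materials

### Completing a distribution to a model

Every law of $(U,K,Y)$ with $\pi_U>0$ extends to a model satisfying (1) and (2). Draw $(U,K)$, and independently draw two independent uniform variables $\zeta_1,\zeta_2$. If $K>s$, put $K_s=K$. Otherwise let $K_s$ be the $\zeta_1$-quantile of the law of the dose given $U$ and $A_s=1$. Let $Y(k)$ be the $\zeta_2$-quantile of the law of the outcome given $U$ and $K=k$, and put $Y=Y(K)$ and $Y^*=Y(K_t)$.

Given $U$, the pair $(K_s,\zeta_2)$ has the same law whether $A_s=0$ or $A_s=1$. This proves (2), and it proves (1) at every $s$ with $S_U(s)>0$. In the constructions below we therefore specify only the law of $(U,K,Y)$.

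### Proofs of Theorems 1–5

**Proof of Theorem 1.** We treat (3) as the case $\eta=0$. The function $\Lambda=-\log S_U$ is finite, nondecreasing and right-continuous on $[0,t]$, with $\Lambda(0)=0$. Its jumps are at most $\lambda=-\log(1-\eta)$. Put $\Delta_j=\Lambda(s_j)-\Lambda(s_{j-1})$. By (4), the sum in (5) is the expectation of
$$G=\sum_j(1-e^{-\Delta_j}).$$
The function $q(x)=x/(1-e^{-x})$, with $q(0)=1$, is continuous and increasing. Hence
$$\Lambda(t)\big/q(\max\nolimits_j\Delta_j)\leq G\leq\Lambda(t).$$
The second inequality gives $B\leq H$.

Now take partitions with mesh tending to zero. Then $\limsup\max_j\Delta_j\leq\lambda$. Otherwise, by compactness, intervals with increments exceeding some fixed number greater than $\lambda$ would shrink to a point, where $\Lambda$ would have a jump greater than $\lambda$. Fatou's lemma now gives $\liminf\mathrm E(G)\geq H/q(\lambda)$.

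Since $q(0)=1$, and $q(\lambda)=-\log(1-\eta)/\eta$ for $\eta>0$, this proves the equality, the convergence and the inequalities. By Jensen's inequality $\mathrm E(-\log\pi_L)\leq H$. So when $H<\infty$ we may split the logarithm in the definition of $D_L$, obtaining $D_L=H+\mathrm E(\log\pi_L)$.

For sharpness, let $U$ be a Poisson process $N$ of rate $1/\eta$, and let $S_U(s)=(1-\eta)^{N(s)}$. This random distribution is neutral to the right in the sense of Doksum (1974). Equation (4) gives $pr(K_s>x)=e^{-(x-s)}$, exactly as for a standard exponential dose with no covariates. Thus $B=t$, whereas $H=-t\log(1-\eta)/\eta$. ∎

**Proof of the Corollary.** The function $pr(K>s\mid L)=\mathrm E\{S_U(s)\mid L\}$ is positive on $[0,t]$, and is continuous there by dominated convergence. So (1) and (3) hold with $L$ in place of $U$. Theorem 1 applied to $L$ gives $B=\mathrm E(-\log\pi_L)$. Applied to $U$, it then gives $D_L=0$. Hence $U\amalg A\mid L$, which together with (2) gives $Y^*\amalg A\mid L$. ∎

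**Proof of Theorem 2.** Sufficiency follows from Theorem 1 and $\mathrm E(\pi_U)=p$.

For necessity, let $\chi_1,\chi_2,\chi_3$ be smooth nondecreasing functions with values in $[0,1]$, where $\chi_j$ rises from 0 to 1 on the $j$th third of $[0,t]$. Fix $x_0,a,b,c>0$. For $u=(u_1,u_2,u_3)\in[0,\infty)^3$, define
$$S_u(s)=\exp\Big\{-x_0s/t-\sum_{j=1}^3u_j\chi_j(s)\Big\}.$$
Writing $\delta_x$ for a unit mass at $x$, consider the signed measure
$$\nu=(\delta_a-\delta_0)\otimes(e^{b}\delta_b-\delta_0)\otimes(\delta_c-\delta_0).$$
For $0\leq s\leq x$, put $d_j=\chi_j(x)-\chi_j(s)$. Then
$$\int\frac{S_u(x)}{S_u(s)}\,\nu(du)=e^{-x_0(x-s)/t}\,(e^{-ad_1}-1)\,(e^{b(1-d_2)}-1)\,(e^{-cd_3}-1).$$
If $d_1$ and $d_3$ are both positive, then $[s,x]$ contains the middle third of $[0,t]$, so $d_2=1$. The product therefore always vanishes.

The measure $\nu$ has total mass zero. Its positive and negative parts, divided by their common mass, are two laws for $U$, each on four points. By (4) they give the same law to every $K_s$, including $K_0=K$. Let $Y$ be an independent fair coin. We then have two models in $\mathcal F$ that the data cannot distinguish.

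Put $\psi(x)=\varphi(e^{-x})$ for $x>0$. If $\mathrm E\{\varphi(\pi_U)\}$ is determined by the data, then
$$\int\psi(x_0+u_1+u_2+u_3)\,\nu(du)=0\quad\text{for all }x_0,a,b,c>0.$$
The same identity holds for $\psi_\epsilon(x)=\int\psi(x+y)k_\epsilon(y)\,dy$, where $k_\epsilon$ is a smooth density supported in $(0,\epsilon)$. Dividing it by $abc$ and letting $a,b,c\to0$ gives $\psi_\epsilon'''+\psi_\epsilon''=0$.

Thus $\psi_\epsilon$ lies in the span of $1$, $x$ and $e^{-x}$. This finite-dimensional space is closed under pointwise limits, so it contains $\psi$. This is the stated form of $\varphi$. ∎

**Proof of Theorem 3.** By consistency and the two conditional independences, $K_t$ has density $\mathrm E\{f_U(x)/\pi_U\}$ for $x>t$, and $K^0$ has density $\mathrm E\{f_U(x)/(1-\pi_U)\}$ for $x<t$. The law $Q$ of $U$ given $K=t$ has density $f_U(t)/f(t)$ with respect to the law of $U$. Dominated convergence gives
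$$g^1/f(t)-1=\mathrm E_Q(1/O_U),\qquad g^0/f(t)-1=\mathrm E_Q(O_U).$$
Multiplying proves the identity in (6). By symmetry, the product equals $\frac12\mathrm E(O_{U_1}/O_{U_2}+O_{U_2}/O_{U_1})$. This is at least 1, with equality exactly when $O_{U_1}=O_{U_2}$ almost surely, that is, when $\pi_U$ is constant under $Q$.

The marginal density $f$ is continuous at $t$, again by dominated convergence. If $K_t\amalg A$ and $K^0\amalg A$, then $g^1=f(t)/p$ and $g^0=f(t)/(1-p)$, so the product is 1. If $f_U(t)>0$ almost surely, then $Q$ has the same null sets as the law of $U$. Hence $\pi_U$ is constant and $U\amalg A$. ∎

**Proof of Theorem 4.** By (2) and consistency, for every bounded function $\phi$,
$$\mathrm E\{\phi(L,K_t,Y^*)\}=\mathrm E\{A\phi(L,K,Y)/\pi_U\}. \tag{8}$$
Consequently $\bar w$ exists and equals $\mathrm E(\pi_U^{-1}\mid X,A=1)$. Conditioning on $U$ also gives
$$H=\mathrm E(A\pi_U^{-1}\log\pi_U^{-1}). \tag{9}$$

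(a) In any compatible model, put $w=\mathrm E(\pi_U^{-1}\mid L,K,Y,A=1)$. The first two constraints in (7) are immediate. The third follows from (9) and Jensen's inequality. By (8), $\theta=\mathrm E(AwY)$.

Conversely, let $w$ satisfy (7). Let $J$ be an independent Bernoulli variable with mean $q\in(0,1]$, and put $W=1+(w-1)J/q$. Then $W\geq1$, the conditional mean of $W$ given $(L,K,Y)$ is $w$, and
$$\mathrm E(AW\log W)=\mathrm E\big[A(q+w-1)\log\{1+(w-1)/q\}\big].$$
This expression is finite and continuous in $q$, and is at most $H$ at $q=1$. Since $\mathrm E(Aw)=1>p$, we have $pr(A=1,w>1)>0$, so the expression tends to infinity as $q\to0$. Choose $q$ to make it equal to $H$.

We now build a model whose covariate is a pair $(l,v)$ with law
$$v\;pr(A=1,L\in dl,W\in dv).$$
By the second constraint in (7), this is a probability measure whose first marginal is the law of $L$. Given $(l,v)$, let treatment have probability $1/v$. For treated individuals, draw the dose and outcome from the law of $(K,Y)$ given $A=1,L=l,W=v$. For untreated individuals, draw them from the observed law given $A=0,L=l$.

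On $\{A=1\}$ this reproduces the joint law of $(L,W,K,Y)$. Since the marginal law of $L$ is also correct, it reproduces the law of $(L,K,Y)$ on $\{A=0\}$. The observed law of $K$ given $A=0$ and $L$ has no atoms, because the original model satisfies (3). So the new model satisfies (3), and its completion satisfies (1) and (2). By (8) and (9), it has the required law of $X^*$ and value of $H$, and its value of $\theta$ is $\mathrm E(AWY)=\mathrm E(AwY)$.

(b) Let $\mu=pr\{A=1,(L,K,Y)\in\cdot\}$ and let $w$ satisfy (7). Then $w\mu$ and $\bar w\mu$ are probability measures, and the second constraint gives $\mathrm E(Aw\log\bar w)=\mathrm E(A\bar w\log\bar w)$. Hence
$$\mathrm{KL}(w\mu\,\|\,\bar w\mu)=\mathrm E(Aw\log w)-\mathrm E(A\bar w\log\bar w)\leq\rho_X.$$
Apply the data processing inequality to a Bernoulli variable with conditional mean $Y$. This gives $\mathrm{kl}(\theta,\theta_X)\leq\rho_X$. Pinsker's inequality, $\mathrm{kl}(x,y)\geq2(x-y)^2$, gives the second claim.

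(c) If $\rho_X=0$, then $\theta=\theta_X$ in every compatible model, by Theorem 1 and part (b).

Suppose that $\rho_X>0$. On $\{A=1\}$ put $R=\pi_U^{-1}-\bar w(X)$, so that $\mathrm E(R\mid X)=0$ there. By (9), $pr(A=1,R\neq0)>0$. Define
$$b=\tfrac12\{\mathrm{sgn}\,R-\mathrm E(\mathrm{sgn}\,R\mid X)\}$$
on $\{A=1\}$, and $b=0$ elsewhere. Keep the law of $(U,K)$, and give $Y$ either of the two conditional laws
$$\big[1\pm b\{y-\mathrm E(Y\mid X)\}\big]\,pr(Y\in dy\mid X)$$
given $(U,K)$. These are probability laws because $|b|\leq1$ and $Y\in[0,1]$.

Both choices reproduce the law of $(L,K,Y)$, since $\mathrm E(b\mid X)=0$. Neither changes the law of any $(L,K_s)$. On $\{A=1\}$ we have $\mathrm E(b/\pi_U\mid X)=\mathrm E(bR\mid X)=\frac12\mathrm E(|R|\mid X)$. By (8), the two values of $\theta$ therefore differ by
$$\mathrm E\{A\,|R|\,\mathrm{var}(Y\mid X)\}>0.\qquad∎$$

**Proof of Theorem 5.** Fix a smooth function $\chi$ that is 0 on $(-\infty,0]$, is 1 on $[1,\infty)$, and has positive derivative on $(0,1)$. We write $C_1$ for a constant, depending only on $\beta,M$ and $t$, that may change from line to line.

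*(a) The design.* Put $\tau=t\chi$. For each participant, draw $Z$ uniformly on $[-1,1]$ and assign the floor $\tau(Z)$. If the resulting dose is below $t$, write it as $\tau(Z')$ with $Z'\in(0,1)$ and put $V=Z'-Z$. Otherwise put $V=\infty$. On the real line define
$$a_U(z)=1/S_U\{\tau(z)\},\qquad b_U(z)=h_U\{\tau(z)\}\,S_U\{\tau(z)\}\,\tau'(z).$$
We have $S_U\geq e^{-Mt}$ on $[0,t]$, and each derivative of $\tau$ is bounded. Hence $\|a_U\|_{\beta+1}\leq C_1$ and $\|b_U\|_\beta\leq C_1$. The function $b_U$ vanishes outside $[0,1]$.

By (1), given $U$ and $Z=z$, the variable $Z'$ has sub-density $a_U(z)b_U(z')$ for $z'>z$. So $V$ has density $\psi(v)/2$ for $0<v<1$, where
$$\psi(v)=\mathrm E\int a_U(z-v)\,b_U(z)\,dz.$$
The function $\psi$ is bounded by $C_1$, and $\psi(0)=\mathrm E\int_0^th_U(s)\,ds=H$.

*The estimator.* Take a bounded function $\kappa$ supported on $[0,1/2]$ with $\int\kappa=1$ and $\int v^i\kappa(v)\,dv=0$ for $1\leq i\leq\lceil\beta\rceil$. A suitable polynomial on that interval will do. Put $\ell=n^{-1/(4\beta+3)}$ and $\kappa_\ell(v)=\kappa(v/\ell)/\ell$. Using the twicing construction of Newey et al. (2004), define
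$$\hat H=\frac2n\sum_{i=1}^n(2\kappa_\ell-\kappa_\ell*\kappa_\ell)(V_i).$$
The kernel in this sum is supported on $[0,\ell]$ and bounded by $C_1/\ell$. Hence $\mathrm{var}(\hat H)\leq C_1/(n\ell)=C_1r_n^2$.

Let $Ta=\kappa_\ell*a$, with adjoint $T'b(z)=\int\kappa_\ell(v)b(z+v)\,dv$. By Fubini's theorem,
$$H-\mathrm E(\hat H)=\mathrm E\int\{(I-T)^2a_U\}\,b_U=\mathrm E\int\{(I-T)a_U\}\{(I-T')b_U\}.$$
Taylor's theorem and the moment conditions give $|(I-T)a_U|\leq C_1\ell^{\beta+1}$ and $|(I-T')b_U|\leq C_1\ell^\beta$. For $\beta=0$ the second bound needs only boundedness. The function $(I-T')b_U$ vanishes outside $[-1,1]$. So the absolute bias is at most $C_1\ell^{2\beta+1}=C_1r_n$, which proves the risk bound.

By Markov's inequality, $H\leq\hat H+(C/\alpha)^{1/2}r_n$ with probability at least $1-\alpha$. On that event, Theorem 4(b) places $\theta$ in the interval. By Jensen's inequality, the expected length is at most
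$$\big[2\{D_L+\mathrm E|\hat H-H|+(C/\alpha)^{1/2}r_n\}\big]^{1/2}\leq(2D_L)^{1/2}+C'r_n^{1/2}.$$

*(b) Two models.* In model 0, $U$ is constant, $K$ is standard exponential and $Y$ is an independent fair coin. This model belongs to $\mathcal M$ and has $D_L=0$, $H_0=t$ and $\theta_0=1/2$.

For model 1, let $m=\lceil n^{1/(4\beta+3)}\rceil$ and $\epsilon=\gamma m^{-\beta-1}$, where $\gamma\in(0,1/2]$ is a small constant. Let $U=(\xi_1,\dots,\xi_m)$ consist of independent fair signs. Put $\chi_j(x)=\chi(mx/t-j+1)$ and
$$S_U(x)=e^{-x}\prod_{j=1}^m\{1+\epsilon\xi_j\chi_j(x)\},\qquad\text{so that}\qquad h_U=1-\sum_{j=1}^m\frac{\epsilon\xi_j\chi_j'}{1+\epsilon\xi_j\chi_j}.$$
The summands are smooth and their supports have disjoint interiors. For $0\leq i\leq\lceil\beta\rceil$, the $i$th derivative of $h_U-1$ is therefore bounded by $C_1\epsilon m^{i+1}=C_1\gamma m^{i-\beta}$. Treating separately points at distance less than and greater than $1/m$ gives $\|h_U-1\|_\beta\leq C_1\gamma$. For small $\gamma$, the hazard is thus positive and $\|h_U\|_\beta\leq M$.

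Since $\mathrm E\{S_U(x)\}=e^{-x}$, the dose has the same law as in model 0. However,
$$H_1-H_0=-\tfrac m2\log(1-\epsilon^2)\geq m\epsilon^2/2. \tag{10}$$

*The outcome in model 1.* Let $\Xi=m^{-1/2}\sum_j\xi_j$ and $d=\mathrm E(\sin\Xi\mid A=1)$. Let $Y$ be binary with
$$pr(Y=1\mid U,K)=\tfrac12+\tfrac14A(\sin\Xi-d).$$
For every $k>t$, the law of $U$ given $K=k$ equals its law given $A=1$. Under this law the signs are independent with mean $\epsilon$. Hence $pr(Y=1\mid K)=1/2$, and the two models have the same observational law. By symmetry $\mathrm E(\sin\Xi)=0$, so (8) gives $\theta_1=1/2-d/4$.

With $u=m^{-1/2}$, the number $d$ is the imaginary part of $(\cos u+\mathrm i\epsilon\sin u)^m$. The modulus of this power is at least $\{1-1/(2m)\}^m\geq1/2$. Its argument is $\omega=m\arctan(\epsilon\tan u)$. On $[0,1]$ we have $x\leq\tan x\leq2x$ and $x/2\leq\arctan x\leq x$. Therefore $\epsilon\sqrt m/2\leq\omega\leq2\epsilon\sqrt m\leq1$. Since $\sin\omega\geq\omega/2$, we obtain
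$$|\theta_1-\theta_0|\geq\epsilon\sqrt m/32. \tag{11}$$

*The trial cannot separate the models.* Fix a floor $s\in[(j-1)t/m,\,jt/m]$. In the ratio $S_U(x)/S_U(s)$, the factors with index below $j$ cancel, and those with index above $j$ have mean 1. By (4), in model 1,
$$pr(K_s>x)=e^{-(x-s)}\Psi(x),\qquad \Psi(x)=\frac{1-\epsilon^2\chi_j(s)\chi_j(x)}{1-\epsilon^2\chi_j(s)^2}.$$
The likelihood ratio relative to model 0 is $\Psi-\Psi'$. We have $|\Psi-1|\leq2\epsilon^2$. Also $|\Psi'|\leq C_1m\epsilon^2$, and $\Psi'$ vanishes outside an interval of length $t/m$.

The chi-squared divergence between the two laws of $K_s$, and hence their Kullback–Leibler divergence, is thus at most
$$C_1m\epsilon^4=C_1\gamma^4m^{-4\beta-3}\leq C_1\gamma^4/n,$$
uniformly in $s$. By the chain rule, the divergence between the laws of the entire trial is at most $C_1\gamma^4$ under any design. By Pinsker's inequality, we can fix $\gamma$, independently of $n$, so that their total variation distance is at most $(1-2\alpha)/2$.

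*Conclusion.* Since $m\leq2n^{1/(4\beta+3)}$, we have $m\epsilon^2=\gamma^2m^{-2\beta-1}\geq2^{-2\beta-1}\gamma^2r_n$. We finish with the usual two-point arguments (Low, 1997; Tsybakov, 2009).

The total variation distance is below $1/2$. So in at least one of the two models, any estimator errs by $(H_1-H_0)/2$ or more with probability at least $1/4$. With (10), this proves the lower bound for $H$.

An interval with coverage $1-\alpha$ in both models contains both $\theta_0$ and $\theta_1$ with probability at least $(1-2\alpha)/2$ under model 0. With (11), this proves the lower bound on expected length. ∎
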